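# Content Overlap as a Lagrange Multiplier: Optimal Coded Content Distribution without Per-Client State

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider delivering one content to a set of clients over an overlay of lossless connections. The overlay may contain cycles, broadcast channels and helper nodes, and the nodes may start with arbitrary overlapping parts of the content. We show that the optimal bandwidth allocation can be learned from the content the nodes hold. The nodes run a random linear network code. Each connection raises its rate in proportion to the amount of requested content its sender could still supply, and lowers it in proportion to its price. It keeps one rate variable and no variable for any client. The analysis rests on a duality theorem: over a large field, the null spaces of a random code yield Lagrange multipliers for the cut constraints, with an error that is quadratic in the amount of missing content. With high probability, every client decodes every segment, and the regret per segment against any bounded price sequence is $O(1/\sqrt T)$ for a horizon of $T$ segments. Given a feasible congestion target and one feedback bit per link, the time-averaged worst-link congestion comes within a factor $1+\varepsilon$ of the target. This takes a polynomial number of segments, independent of the capacities. The results assume backward control messages between neighbors, and segments large enough for headers and control traffic to be negligible.**

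***Index Terms*—Content Distribution, Network Coding, Content Overlap, Bandwidth Allocation, Multicast, Optimization**

## I. Introduction

A node that downloads from several neighbors has two things to weigh: how congested the path from each neighbor is, and how much that neighbor can tell it that it does not already know. Zheng and Xia [1] gave the first consideration a precise form. They minimize the worst link congestion subject to a receiving rate for every client, and their clients select servers by first-derivative path cost. The second consideration lies outside their model. They assume that the servers hold the same content or interchangeable coded chunks, and they leave cyclic exchanges to a side arrangement. Their conclusion asks how content overlap could be brought into the optimization.

The difficulty is that relaying and partial content introduce a constraint for every set of nodes that contains a client. Existing distributed methods handle these constraints in one of two ways.

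The general methods keep a flow, queue or multiplier for every client on every connection [2], [3], [4], or compute minimum cuts to the clients [5]. The methods that keep only per-neighbor state treat broadcast from one source, in which every node is a client. They cover independent connection capacities, or upload capacities on a complete overlay [6], or arbitrary underlay constraints on an acyclic overlay [7]. The authors of [7] single out optimality with per-neighbor state as an open problem.

This paper shows that the content itself supplies the missing multipliers, for general multicast. The nodes deliver each segment with a random linear network code. Each client then requests what it lacks. A helper requests whatever its out-neighbors request and it cannot supply. The *novelty* $\nu_p$ of a connection $p$ is the amount of requested content that its sender can supply. The rate $x_p$ is updated by

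$$x_p\leftarrow x_p+\tfrac1m\,(\nu_p-\theta c_p)$$

and clipped to $[0,1]$. Here $c_p$ is the price of the connection, $m$ bounds the number of connections, and $\theta$ is a small constant.

Our contributions are as follows. All of them concern lossless connections and a content that every client wants in full.

1. *Duality* (Theorem 1). With high probability over a large field, the current rates nearly minimize the linear cost $\nu$ over all feasible rates. The error is quadratic in the missing content. Thus novelty acts as the aggregate multiplier of all cut constraints of all clients.
2. *Optimality* (Theorem 3). With high probability, the rule delivers every segment and has low regret against arbitrary bounded prices, even with bounded feedback delays. It therefore minimizes any nondecreasing Lipschitz convex cost, in time average and to any prescribed accuracy (Corollary 4).
3. *Congestion* (Corollary 5). With one bit from each link, the rule approaches any feasible congestion target in time average. The number of segments needed is polynomial and does not depend on the capacities.

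To our knowledge, this is the first algorithm for minimum-cost coded multicast on general overlays that has no per-client variables and runs no tree, flow or cut computation.

The gain is in the structure of the control. Our polynomial bounds have high degree. A request is a subspace, and it may take more bits than a list of per-client multipliers would. We report no experiments.

Section II formulates the problem. Section III presents the algorithm and the main theorems, and Section IV applies them to congestion. Section V reviews other related work and Section VI concludes. The proofs of Theorems 1 and 3 and of Proposition 2 are in Section VII.

### A. Notation

The overlay has node set $V$, client set $C\subseteq V$ and connection set $P$. Nodes outside $C$ are *helpers*; a pure server is a helper. A connection $p$ has a sender $i(p)$ and a nonempty set of listeners $J(p)\subseteq V\setminus\{i(p)\}$. An ordinary connection has one listener, and a broadcast channel has several. The nodes know upper bounds $n\ge|V|$ and $m\ge|P|$.

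A connection *enters* $U\subseteq V$ if its sender is outside $U$ and one of its listeners is in $U$. We write $x(\mathrm{in}\,U)$ for the sum of $x_p$ over the connections entering $U$.

The field $\mathbb F$ has $q$ elements. For a subspace $K\subseteq\mathbb F^N$, its orthogonal complement under the standard bilinear form is $K^\perp$. For a family of subspaces $(Y_i)_{i\in V}$, we write $Y(p)=\sum_{j\in J(p)}Y_j$.

## II. Problem Formulation and Motivation

### A. Optimal Rate Assignment Problem

The content is a sequence of segments, each made of $k$ chunks of equal size. Node $i$ initially stores the linear combinations of chunks given by a subspace $\hat A_i\subseteq\mathbb F^k$, which is the same for every segment. This includes storing everything, nothing, a subset of the chunks, or coded chunks. The fraction of a segment that a set $U$ lacks initially is

$$\rho(U)=1-\frac1k\dim\sum_{i\in U}\hat A_i .$$

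Let $x_p$ be the traffic on $p$ per segment, measured in segments. Define

$$\mathcal X=\{x\in[0,1]^P:\ x(\mathrm{in}\,U)\ge\rho(U)\ \text{ whenever } U\cap C\ne\emptyset\}. \tag{1}$$

We assume that $C$ and $\mathcal X$ are nonempty. Then the all-ones vector is in $\mathcal X$ and $\rho(V)=0$. The *deficiency* of a set $U$ is

$$\delta_x(U)=\rho(U)-x(\mathrm{in}\,U).$$

Each connection $p$ uses a set $E_p$ of at most $\ell$ physical links, and link $e$ has capacity $u_e>0$. Upload and download limits can be represented as additional links. With $y_e(x)=\sum_{p:\,e\in E_p}x_p$, the problem is

$$\textbf{Min-Congestion}:\qquad \mu^*=\min_{x\in\mathcal X}\mu(x),\qquad \mu(x)=\max_e\frac{y_e(x)}{u_e}. \tag{2}$$

**Remark 1** For independent uniform chunks, the cut-set bound shows that the traffic of any successful scheme satisfies the inequalities in (1). Truncating rates at 1 preserves these inequalities. Hence no scheme, coded or not, needs less than $\mu^*$ time per segment. Network coding attains the cut-set bound [8], [9]. With helpers, plain forwarding in general does not.

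**Remark 2** Suppose that the servers store everything, the clients store nothing, and every connection joins one server to one client. Then (1) reduces to one receiving-rate constraint per client, as in [1] with equal demands.

### B. Motivation: Receiving Rates Are Not Enough

Let a source be connected to two clients that are also connected to each other. Unit rates between the clients, and zero rates from the source, meet both receiving-rate requirements and deliver nothing. Likewise, a client can fill its receiving rate from two servers that store the same half of the content.

In both cases the path costs do not reveal the fault. The contents do: a neighbor that is not being used has something new to offer. The question is whether the amount it has to offer is the right quantity to set against its path cost.

## III. Rate Control by Novelty and Price

### A. The Random Code

Fix an integer $L$ and put $N=kL$. Each chunk is represented by $L$ coordinates. Node $i$ then initially knows the linear functionals in $A_i=\hat A_i\otimes\mathbb F^L\subseteq\mathbb F^N$.

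Given $x\in[0,1]^P$, let $\hat x_p=\lceil Nx_p\rceil/N$. Connection $p$ carries $N\hat x_p$ *streams*, each heard by all of $J(p)$. For each stream $\sigma$ that it sends, node $i$ draws a vector $a_\sigma\in A_i$, and a coefficient $F_{\sigma\tau}\in\mathbb F$ for each stream $\tau$ that it hears. All draws are uniform and independent. The other entries of the matrix $F$ are zero.

When $I-F$ is invertible, the coding vectors $g_\sigma\in\mathbb F^N$ are the unique solution of

$$g_\sigma=a_\sigma+\sum_\tau F_{\sigma\tau}\,g_\tau . \tag{3}$$

This is the algebraic code of [9], [10]. Although (3) is cyclic, it has a causal implementation (Proposition 2). Define

$$K_i=A_i+\mathrm{span}\{g_\sigma: i\text{ hears }\sigma\},\qquad W_i=K_i^\perp,\qquad W_U=\bigcap_{i\in U}W_i .$$

Thus $K_i$ is what node $i$ knows, and $W_i$ consists of the directions that it cannot resolve.

### B. Requests and Novelty

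The *request* of a client $j$ is $R_j=W_j$. A helper $i$ starts with $R_i=\{0\}$. It repeatedly adds $W_i\cap R(p)$ to $R_i$, for each connection $p$ that it sends on. This exchange involves only neighbors, and it stabilizes within $nN$ rounds because dimensions only increase. At the end,

$$R_i\subseteq W_i\cap\sum_{j\in C}W_j\quad\text{for all } i,\qquad W_{i(p)}\cap R(p)\subseteq R_{i(p)}\quad\text{for all } p. \tag{4}$$

The sender of $p$ computes the *novelty*

$$\nu_p=\frac1N\Big(\dim R(p)-\dim\big(W_{i(p)}\cap R(p)\big)\Big). \tag{5}$$

For an ordinary connection from $i$ to a client $j$, we have $N\nu_p=\dim(K_i+K_j)-\dim K_j$. This is the usual content difference between two peers.

As an example, let a full source feed an empty helper at rate $1-\alpha$. Let the helper feed each of many empty clients $j$ at rate $1-\alpha-\alpha_j$, where $\alpha,\alpha_j\ge0$. Ignore rounding. For a typical code, the connection to client $j$ has novelty $\alpha_j$, and the shared connection has novelty $\alpha$. The clients' common need is counted once, because requests are added as subspaces.

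**Theorem 1 (Duality):** Let $x\in[0,1]^P$ and $q\ge4^{n+1}$. With probability at least $1-3\cdot2^nmN/\sqrt q$, the matrix $I-F$ is invertible and the following statements hold.

(a) For every nonempty $U\subseteq V$,

$$\delta_{\hat x}(U)\le\frac{\dim W_U}{N}\le\max_{U'\supseteq U}\delta_{\hat x}(U').$$

(b) Let $D=\dim\sum_{j\in C}W_j$. There are sets $U_1,\dots,U_D$, each containing a client, such that every connection $p$ enters at most $N\nu_p$ of them and

$$\frac1N\sum_{l=1}^D\rho(U_l)\ \ge\ \langle\nu,\hat x\rangle-(n+1)\Big(\frac DN\Big)^2. \tag{6}$$

Consequently, for every $x^*\in\mathcal X$,

$$\langle\nu,\hat x-x^*\rangle\le(n+1)(D/N)^2. \tag{7}$$

Part (a) is the known max-flow min-cut property of random codes [9], and we reprove it for completeness. Part (b) is the new statement. The sets $U_l$, each with weight $1/N$, form a feasible dual solution for the problem of minimizing $\langle\nu,x\rangle$ subject to the cut constraints. Inequality (6) says that their value nearly matches the cost of the current rates. These sets appear only in the analysis, and no node computes them.

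### C. The Algorithm

The rule allows a small deficiency to persist, since that is what produces the novelty signal. A precode absorbs it. Draw a public uniform $b\times L$ matrix, and encode every chunk into its kernel by the same injective linear map from $\mathbb F^{L-b}$. A node that stores a combination of chunks can compute the same combination of codewords.

**Proposition 2 (Delivery):** Suppose that $I-F$ is invertible. The code can be run causally, with $N$ header symbols per packet and $mN^2$ extra time slots per segment, so that every node $i$ learns $K_i$. With probability at least $1-2nk/q$ over the precode, every client with $\dim W_j\le b$ decodes the segment.

These overheads, and the size of the requests, do not depend on the size of the payload. We assume that packets and segments are long enough for them to be neglected.

We allow the feedback on connection $p$ to be delayed by a fixed number $B_p\in\{0,\dots,B\}$ of segments. Fix $\theta>0$ and put

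$$\kappa=(B+3)\theta,\qquad b=\lfloor n\kappa N\rfloor,\qquad \Lambda=(n+B+2)(B+3)^2n^4 .$$

---

**Algorithm 1** Novelty–Price Rate Control

Start with $x_p(1)=1$ for all $p$. For each segment $t=1,2,\dots$:

1. Send the segment with a fresh precode and a fresh random code at the rates $\hat x(t)$.
2. Exchange requests. The sender of $p$ computes $\nu_p(t)$, obtains a price $c_p(t)\in[0,1]$, and forms $d_p(t)=\nu_p(t)-\theta c_p(t)$.
3. With $d_p(s)=0$ for $s<1$, and with $\Pi$ the projection onto $[0,1]$, set

$$x_p(t+1)=\Pi\Big(x_p(t)+\frac1m\,d_p(t-B_p)\Big). \tag{8}$$

---

If $I-F$ is singular, the nodes may use any values $\nu_p\in[0,1]$. This event is included in the failure probability below.

### D. The Analysis of Convergence

**Theorem 3 (Optimality):** Let $\beta\in(0,1)$ and let $T_0$ be a positive integer. Suppose that

$$kn\kappa<1,\qquad N\ge m/\theta,\qquad q\ge(2^{n+2}mNT_0/\beta)^2 .$$

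The prices in $[0,1]^P$ may be arbitrary, and may depend on the history and on the current rates. With probability at least $1-\beta$, the following statements hold for Algorithm 1.

(a) Every client decodes each of the first $T_0$ segments. The precode has rate at least $1-kn\kappa$.

(b) For every interval $\mathcal I\subseteq\{1,\dots,T_0\}$ of $T$ segments and every $x^*\in\mathcal X$,

$$\frac1T\sum_{t\in\mathcal I}\langle c(t),\hat x(t)-x^*\rangle\ \le\ \Lambda\theta+\frac{m^2}{2\theta T}. \tag{9}$$

A field symbol needs $O(n+\log(mNT_0/\beta))$ bits. For large $T$, the choice $\theta=m/\sqrt{\Lambda T}$ bounds (9) by $\tfrac32m\sqrt{\Lambda/T}$ and makes the precode loss $O(1/\sqrt T)$. Since (9) holds on every interval, the algorithm also follows changes in the prices without being restarted.

## IV. Minimizing Network Objectives

In this section, $N$ and $q$ are chosen as in Theorem 3, with $T_0=T$.

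**Corollary 4 (Convex Costs):** Let $f$ be convex on $[0,1]^P$, and let $c(t)\in[0,1]^P$ be a subgradient of $f$ at $\hat x(t)$. For $\varepsilon\in(0,1]$, take $\theta=\varepsilon/(2k\Lambda)$ and $T\ge2k\Lambda m^2/\varepsilon^2$. With probability at least $1-\beta$, all $T$ segments are decoded, the precode has rate at least $1-\varepsilon$, and

$$\frac1T\sum_{t=1}^Tf(\hat x(t))\le\min_{x\in\mathcal X}f(x)+\varepsilon .$$

*Proof:* By convexity, $f(\hat x(t))-f(x^*)\le\langle c(t),\hat x(t)-x^*\rangle$. Each term on the right of (9) is at most $\varepsilon/2$. Also, $kn\kappa=n(B+3)\varepsilon/(2\Lambda)\le\varepsilon/2$. ■

When $f$ is a sum of nondecreasing convex link costs, $c_p$ is the first-derivative path cost of [1], scaled to be at most 1. The scale may depend on the capacities. The next result removes this dependence.

Given a target $\mu_0>0$ and $\varepsilon\in(0,\frac12]$, close every connection that uses a link with $\mu_0u_e<\varepsilon/(km)$. In each segment, link $e$ sets a bit if $y_e(\hat x)>(1+2\varepsilon)\mu_0u_e$. Let $c_p$ be the number of bits set on $E_p$, divided by $\ell$.

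**Corollary 5 (Min-Congestion):** Suppose that $\mu_0\ge\mu^*$. Take $\theta=\varepsilon^2/(2k^2m\ell\Lambda)$ and $T\ge2k^3m^4\ell^2\Lambda/\varepsilon^4$. With probability at least $1-\beta$, all $T$ segments are decoded, the precode has rate at least $1-\varepsilon$, and

$$\frac1T\sum_{t=1}^T\mu(\hat x(t))\le(1+3\varepsilon)\mu_0 .$$

*Proof:* Let $x^*$ solve (2). Each closed connection has $x_p^*<\varepsilon/(km)$, so together they carry at most $\varepsilon/k$. Every positive value of $\rho$ is at least $1/k$. Hence the open connections entering a set $U$ with a client carry at least $(1-\varepsilon)\rho(U)$.

It follows that $x'_p=\min\{1,x_p^*/(1-\varepsilon)\}$ is feasible on the open connections. It satisfies $y_e(x')\le(1+2\varepsilon)\mu_0u_e$. The prices are subgradients of

$$f(x)=\frac1\ell\sum_e\max\{0,\ y_e(x)-(1+2\varepsilon)\mu_0u_e\},$$

and $f(x')=0$. Apply Corollary 4 on the open connections with accuracy $\varepsilon^2/(km\ell)$. The average of $f(\hat x(t))$ is then at most $\varepsilon^2/(km\ell)$.

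Every link still in use has $\mu_0u_e\ge\varepsilon/(km)$. Therefore

$$\mu(\hat x)\le\mu_0\Big(1+2\varepsilon+\frac{km\ell}{\varepsilon}f(\hat x)\Big).$$

Averaging gives the claim. ■

**Remark 3** Several contents, with different clients and placements, can share the network. Run one copy of Algorithm 1 for each content, using the partial subgradients of a joint cost as prices, and add the inequalities (9). The benchmark is then the best scheme that does not code across contents.

## V. Other Related Work

Minimum-cost coded multicast was formulated by Lun et al. [2], for wireline networks and for broadcast channels. Their algorithms use one flow per client. So do the scaled gradient projection algorithms of Xi and Yeh [4]. Ho and Viswanathan [3] use per-client backpressure queues. Minimum-cost multicast from correlated sources is studied in [11] and [12]. Our feasible set (1) is the lossless, linear-source case of these models, and we claim no novelty for it. For broadcast, Sinha, Paschos and Modiano [13] attain capacity on general graphs with one virtual queue per subset of nodes.

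Content overlap has long been used to select peers, for example in informed content delivery [14] and Bullet [15]. Two works use coded content to expose bottlenecks, and they are the closest to ours in spirit. Jafarisiavoshani et al. [16] detect bottlenecks from the overlap of received subspaces and use this to rewire an overlay. Wang [17] sends coded feedback upstream to find maximum flows and prune redundant traffic. To our knowledge, neither relates overlap to the multipliers of the multicast cost problem or proves that a rule driven by overlap attains its optimum.

Our proofs use several known ideas.

- Testing a code against one fixed vector is Haeupler's projection analysis [18]. We test it against a whole family of subspaces at once, by a count of the kind used for generic quiver representations [19].
- Bounds that depend on the size of a node set appear in the Lyapunov function of [6].
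- The causal realization of a cyclic code follows [10].
- The last step of the regret bound is the standard analysis of online gradient descent [20].

## VI. Conclusion

Content overlap enters the optimization of [1] as a multiplier. Under random linear coding, the requested content that a sender can still supply is, up to a second-order error, a correct aggregate of the multipliers of the cut constraints. Setting it against the path cost gives a rule with one rate variable per connection. The rule is asymptotically optimal in the presence of cycles, helpers, broadcast channels and partial content.

The main remaining problem is quantitative. The count behind Theorem 1 is crude, and we do not know how small the code dimension and the convergence time can be made. Packet losses, and clients that want different parts of one content, are also not covered.

## VII. Proofs of the Main Results

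For a family $Y=(Y_i)_{i\in V}$ of subspaces of a vector space, define

$$w_p(Y)=\dim\big(Y_{i(p)}+Y(p)\big)-\dim Y_{i(p)}=\dim Y(p)-\dim\big(Y_{i(p)}\cap Y(p)\big).$$

Let $M=mN$, which bounds the number of streams. Every event that refers to the spaces $W_i$ is understood to include the invertibility of $I-F$.

### A. The Probability of a Given Family of Null Spaces

**Lemma 6:** Fix a subspace $Z\subseteq\mathbb F^N$ and subspaces $Z_i\subseteq Z$. Then

$$\Pr\big[Z\cap W_i=Z_i\text{ for all }i\big]\le q^{-\sum_pN\hat x_p\,w_p((Z_i))}.$$

The probability is zero unless $Z_i\perp A_i$ for all $i$.

*Proof:* The last claim holds because $W_i\perp A_i$.

Let $D=\dim Z$. For $v\in\mathbb F^N$, let $\bar v\in Z^*$ be the functional $z\mapsto\langle v,z\rangle$. For a subspace $Y\subseteq Z$, let $Y^0\subseteq Z^*$ be its annihilator. On the event in question, the image of $K_i$ in $Z^*$ is $Z_i^0$.

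Call a tuple $(h_\sigma)$ of elements of $Z^*$, indexed by the streams, *admissible* if the following two conditions hold for every node $i$:

- The image of $A_i$, together with the $h_\sigma$ that $i$ hears, spans $Z_i^0$.
- The $h_\sigma$ that $i$ sends lie in $Z_i^0$.

On the event, the tuple $(\bar g_\sigma)$ is admissible. By (3), it satisfies

$$h_\sigma=\bar a_\sigma+\sum_\tau F_{\sigma\tau}h_\tau\quad\text{for all }\sigma. \tag{10}$$

Consider a stream $\sigma$ on connection $p$. In an admissible tuple, $h_\sigma$ annihilates $Z_{i(p)}+Z(p)$. Hence it has at most $q^{D-\dim(Z_{i(p)}+Z(p))}$ possible values.

Now fix an admissible tuple. The right sides of (10) are independent for different $\sigma$. By the spanning condition, the one for $\sigma$ is uniform on $Z_{i(p)}^0$. That equation therefore holds with probability $q^{-(D-\dim Z_{i(p)})}$.

A union bound over the admissible tuples gives a factor $q^{-w_p}$ for each stream on $p$. ■

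### B. Proof of Theorem 1(a)

Let $F_U$ be the principal submatrix of $F$ on the streams whose senders lie in $U$. The determinant of $I-F_U$ is a polynomial in the random coefficients, with constant term 1 and degree at most $M$. By the Schwartz–Zippel lemma, all these determinants are nonzero except with probability at most $2^nM/q$. The case $U=V$ gives the invertibility of $I-F$.

Solve (3) for the streams sent from $U$. Their coding vectors lie in the span of $\sum_{i\in U}A_i$ and the vectors of the streams entering $U$. Hence

$$\dim\sum_{i\in U}K_i\le N(1-\rho(U))+N\hat x(\mathrm{in}\,U).$$

Taking orthogonal complements gives the lower bound.

For the upper bound, call $\{i:z\in W_i\}$ the *support* of a nonzero vector $z$. Fix $U'$. Only the $q^{N\rho(U')}$ vectors orthogonal to $\sum_{i\in U'}A_i$ can have support $U'$. Apply Lemma 6 to the line $Z$ through such a vector, with $Z_i=Z$ for $i\in U'$ and $Z_i=\{0\}$ otherwise. Then $w_p=1$ exactly when $p$ enters $U'$. So the expected number of vectors with support $U'$ is at most $q^{N\delta_{\hat x}(U')}$.

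By Markov's inequality, except with probability at most $2^n/\sqrt q$, this number is at most $q^{N\delta_{\hat x}(U')+1/2}$ for every $U'$. Let $h=N\max_{U'\supseteq U}\delta_{\hat x}(U')$. This is an integer, and it is nonnegative because $\delta_{\hat x}(V)=0$. Every nonzero vector of $W_U$ has a support containing $U$, so

$$|W_U|-1\le2^nq^{h+1/2}\le\tfrac12q^{h+1}.$$

Thus $\dim W_U\le h$. ■

### C. Proof of Theorem 1(b)

For a subspace $Y\subseteq\mathbb F^D$, let $\mathrm{lead}(Y)$ be the set of positions that occur as the last nonzero position of a vector of $Y$. By echelon form, $|\mathrm{lead}(Y)|=\dim Y$. Also, $\mathrm{lead}$ is monotone under inclusion.

A *pattern* is a family $Y=(Y_i)_{i\in V}$ of subspaces of $\mathbb F^D$. For $l=1,\dots,D$, put

$$U_l(Y)=\{i:l\in\mathrm{lead}(Y_i)\}.$$

The pattern of an injective linear map $\varphi:\mathbb F^D\to\mathbb F^N$ is given by $Y_i=\varphi^{-1}(W_i)$.

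**Lemma 7:** Except with probability at most $2/q$, for every $D\ge1$, the pattern $Y$ of every injective $\varphi:\mathbb F^D\to\mathbb F^N$ satisfies

$$\sum_pN\hat x_p\,w_p(Y)\le N\sum_{l=1}^D\rho(U_l(Y))+(n+1)D^2. \tag{11}$$

*Proof:* Fix $D$ and a pattern $Y$. We count the maps with $\varphi(Y_i)\perp A_i$ for all $i$, choosing the images of the unit vectors $e_1,\dots,e_D$ in order.

If $i\in U_l(Y)$, then $Y_i$ contains $e_l$ plus a combination of earlier unit vectors. So the earlier choices determine $\langle a,\varphi(e_l)\rangle$ for every $a\in A_i$. This leaves at most $q^{N\rho(U_l(Y))}$ choices for $\varphi(e_l)$.

For each such injective map, apply Lemma 6 with $Z=\varphi(\mathbb F^D)$ and $Z_i=\varphi(Y_i)$. If $Y$ violates (11), the probability that some map has pattern $Y$ is at most $q^{-(n+1)D^2}$.

Every subspace of $\mathbb F^D$ is the row space of a $D\times D$ matrix, so there are at most $q^{nD^2}$ patterns. The total failure probability is at most $\sum_{D\ge1}q^{-D^2}\le2/q$. ■

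Assume that the conclusion of Lemma 7 holds, and let $Z=\sum_{j\in C}W_j$. If $Z=\{0\}$, then $\nu=0$ and there is nothing to prove.

Otherwise, choose a basis of $Z$ in which each vector belongs to $W_j$ for some client $j$. Let $\varphi$ map $e_l$ to the $l$th basis vector, and let $Y$ be its pattern. By (4), each $R_i$ lies in $Z\cap W_i$. Put

$$Y'_i=\varphi^{-1}(R_i)\subseteq Y_i,\qquad U_l=U_l(Y')\subseteq U_l(Y).$$

Each $U_l$ contains a client, because $e_l\in Y'_j$ for some $j\in C$.

*The packing constraint.* Fix $p$ and write $i=i(p)$. By (4), $W_i\cap R(p)=R_i\cap R(p)$. Hence

$$N\nu_p=w_p(Y')=\big|\mathrm{lead}(Y'_i+Y'(p))\setminus\mathrm{lead}(Y'_i)\big|.$$

If $p$ enters $U_l$, then $l\notin\mathrm{lead}(Y'_i)$ and $l\in\mathrm{lead}(Y'_j)$ for some $j\in J(p)$. So $l$ belongs to the set on the right. Thus $p$ enters at most $N\nu_p$ of the sets $U_l$.

*The value.* Since $Y'(p)\subseteq Y(p)$, the quotient $Y'(p)/(Y'(p)\cap Y_i)$ embeds in $Y(p)/(Y(p)\cap Y_i)$. By (5), the first has dimension $N\nu_p$. The second has dimension $w_p(Y)$. Hence $N\nu_p\le w_p(Y)$.

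Since $\rho$ is nonincreasing under inclusion, $\rho(U_l(Y))\le\rho(U_l)$. Substituting both facts in (11) and dividing by $N^2$ gives (6).

For $x^*\in\mathcal X$, the packing constraint gives

$$\langle\nu,x^*\rangle\ge\frac1N\sum_lx^*(\mathrm{in}\,U_l)\ge\frac1N\sum_l\rho(U_l),$$

and (7) follows. The three failure probabilities in the proofs of (a) and (b) sum to at most $3\cdot2^nmN/\sqrt q$. ■

### D. Proof of Proposition 2

Write the precoded segment as a sequence of vectors $v_0,v_1,\dots\in\mathbb F^N$, one per slot, followed by $NM$ zero vectors. We may assume at least $2M$ slots in total. Longer packets are handled symbol by symbol.

In slot $s$, stream $\sigma$ carries

$$\langle a_\sigma,v_s\rangle+\sum_\tau F_{\sigma\tau}\cdot(\text{the symbol on }\tau\text{ in slot }s-1).$$

Its sender can compute this. In generating functions, the stream carries $\langle g_\sigma(z),v(z)\rangle$. Here $g_\sigma(z)$ is row $\sigma$ of $(I-zF)^{-1}A$, and $A$ is the matrix with rows $a_\sigma$.

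The headers follow the same recursion, with input $a_\sigma$ in slot 0 and zero afterwards. They therefore carry the successive coefficients of $g_\sigma(z)$. Each entry of $g_\sigma(z)$ is a ratio of polynomials of degrees less than $M$ and at most $M$, and the denominator has constant term 1. Such a ratio is determined by its first $2M$ coefficients. Every listener thus learns $g_\sigma(1)=g_\sigma$, and hence $K_i$.

Let $H\subseteq\mathbb F^N$ be spanned by the $b$ parity checks applied to each of the $k$ blocks, so that $v_s\perp H$. Suppose that $\dim W_j\le b$. The projection of $W_j$ to each block has dimension at most $b$. The parity matrix fails to be injective on it with probability at most

$$\frac{q^b-1}{q-1}\,q^{-b}\le\frac2q.$$

So, except with probability at most $2nk/q$, every such client has $W_j\cap H^\perp=\{0\}$. Equivalently, $K_j+H=\mathbb F^N$.

Such a client can choose $N$ rows from $A_j$, $H$ and the $g_\sigma(z)$ that it hears, forming a matrix $\Gamma(z)$ with $\det\Gamma(1)\ne0$. Multiplying each stream row by $\det(I-zF)$ turns the determinant into a nonzero polynomial of degree at most $NM$. Hence $\det\Gamma(z)$ vanishes at $z=0$ to order at most $NM$.

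After $S$ slots, the client knows $\Gamma(z)v(z)$ modulo $z^S$. Multiplying by the adjugate of $\Gamma(z)$ gives $v(z)$ modulo $z^{S-NM}$, which is the whole segment. ■

### E. Proof of Theorem 3

The code and the precode for segment $t$ are drawn after $x(t)$ is determined. Conditional on the past, the conclusions of Theorem 1 and Proposition 2 fail with probability at most

$$\frac{3\cdot2^nmN}{\sqrt q}+\frac{2nk}{q}\le\frac{4\cdot2^nmN}{\sqrt q}\le\frac{\beta}{T_0}.$$

From now on, assume that they hold for all $T_0$ segments. The rest of the proof is deterministic.

Call a nonempty set $U$ *active* if every node of $U$ can reach a client in $U$ by sender-to-listener steps that stay in $U$. We use two facts about active sets.

First, suppose that $U'$ contains a client. Let $U'^\circ$ be the set of its nodes that can reach a client within $U'$. This is the largest active subset of $U'$. Every connection entering $U'^\circ$ also enters $U'$, and $\rho(U'^\circ)\ge\rho(U')$. Hence

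$$\delta_x(U')\le\delta_x(U'^\circ). \tag{12}$$

Second, suppose that $U$ is active. Then $W_U\subseteq R_j$ for all $j\in U$. This is clear for clients, and it propagates backward along each path by (4). If $p$ enters $U$, then $U\cup\{i(p)\}$ is active and $W_U\subseteq R(p)$. By (5),

$$N\nu_p\ge\dim W_U-\dim W_{U\cup\{i(p)\}}. \tag{13}$$

**Lemma 8:** For every $t\le T_0$ and every active $U$,

$$\delta_{x(t)}(U)\le\kappa(n-|U|).$$

*Proof:* The claim holds for $t=1$, because $x(1)\in\mathcal X$. Suppose that it holds up to time $t$, and fix an active $U$.

A rate falls by at most $\theta/m$ in one step, so a deficiency rises by at most $\theta$ in one step. We may therefore assume that $\delta_{x(t)}(U)>\kappa(n-|U|)-\theta$. We show that no rate entering $U$ falls at step $t$.

Let $p$ enter $U$, and put $s=t-B_p$. If $s<1$, then $x_p$ does not change. Otherwise,

$$\delta_{x(s)}(U)>\kappa(n-|U|)-(B+1)\theta.$$

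Rounding lowers a deficiency by at most $m/N\le\theta$. Theorem 1(a), applied to segment $s$, gives

$$\dim W_U/N\ge\kappa(n-|U|)-(B+2)\theta .$$

Next, let $U'\supseteq U\cup\{i(p)\}$. Then $U'^\circ$ contains the active set $U\cup\{i(p)\}$. By $\hat x\ge x$, (12) and the induction hypothesis,

$$\delta_{\hat x(s)}(U')\le\delta_{x(s)}(U'^\circ)\le\kappa(n-|U|-1).$$

By Theorem 1(a), the same bound holds for $\dim W_{U\cup\{i(p)\}}/N$.

Now (13) gives $\nu_p(s)\ge\kappa-(B+2)\theta=\theta$. Hence $d_p(s)\ge0$, and $x_p$ does not fall. The deficiency of $U$ therefore does not rise. ■

*Part (a).* By Theorem 1(a), (12) and Lemma 8, every client has $\dim W_j\le n\kappa N$ in every segment. Since dimensions are integers, $\dim W_j\le b$. The client decodes by Proposition 2. The precode has rate $1-b/L\ge1-kn\kappa$.

*Part (b).* Put $G=n^2\kappa$. By the preceding bound, $D/N\le G$ in every segment. Hence $0\le\nu_p\le G$ and $|d_p|\le G$. Inequality (7), together with $x\le\hat x$, gives

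$$\langle\nu(t),x(t)-x^*\rangle\le(n+1)G^2. \tag{14}$$

The values $x_p(t+B_p+1)$ for $t\le T_0$ are determined by the first $T_0$ segments. The projection in (8) is nonexpansive, so

$$\big(x_p(t+B_p+1)-x_p^*\big)^2\le\big(x_p(t+B_p)-x_p^*\big)^2+\frac2m\,d_p(t)\big(x_p(t+B_p)-x_p^*\big)+\frac{G^2}{m^2}.$$

Sum over $t\in\mathcal I$ and use $|x_p(t+B_p)-x_p(t)|\le BG/m$. This gives

$$-\sum_{t\in\mathcal I}d_p(t)\big(x_p(t)-x_p^*\big)\le\frac m2+\frac{TG^2}{m}\Big(B+\frac12\Big).$$

Now sum over $p$, substitute $d=\nu-\theta c$, and apply (14):

$$\theta\sum_{t\in\mathcal I}\langle c(t),x(t)-x^*\rangle\le\frac{m^2}2+TG^2\Big(n+B+\frac32\Big).$$

Finally, $\langle c(t),\hat x(t)-x(t)\rangle\le m/N\le\theta$ and $G^2=(B+3)^2n^4\theta^2$. Dividing by $\theta T$ yields (9). ■

## References

[1] X. Zheng and Y. Xia, "Optimizing network objectives in collaborative content distribution," University of Florida.

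[2] D. S. Lun, N. Ratnakar, M. Médard, R. Koetter, D. R. Karger, T. Ho, E. Ahmed, and F. Zhao, "Minimum-cost multicast over coded packet networks," *IEEE Trans. Inf. Theory*, 2006. arXiv:cs/0503064.

[3] T. Ho and H. Viswanathan, "Dynamic algorithms for multicast with intra-session network coding," *IEEE Trans. Inf. Theory*, 2009.

[4] Y. Xi and E. M. Yeh, "Distributed algorithms for minimum cost multicast with network coding," *IEEE/ACM Trans. Netw.*, 2010.

[5] Y. Wu, M. Chiang, and S.-Y. Kung, "Distributed utility maximization for network coding based multicasting: A critical cut approach," in *Proc. NetCod*, 2006.

[6] L. Massoulié, A. Twigg, C. Gkantsidis, and P. Rodriguez, "Randomized decentralized broadcasting algorithms," in *Proc. IEEE INFOCOM*, 2007.

[7] S. Zhang, M. Chen, Z. Li, and L. Huang, "Optimal distributed broadcasting with per-neighbor queues," arXiv:1301.5107, 2013.

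[8] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, 2000.

[9] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, 2006.

[10] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, 2003.

[11] A. Ramamoorthy, "Minimum cost distributed source coding over a network," arXiv:0704.2808, 2007.

[12] N. Milosavljevic, S. Pawar, S. El Rouayheb, M. Gastpar, and K. Ramchandran, "Minimum cost multicast with decentralized sources," arXiv:1203.2298, 2012.

[13] A. Sinha, G. Paschos, and E. Modiano, "Throughput-optimal multi-hop broadcast algorithms," arXiv:1604.00446, 2016.

[14] J. W. Byers, J. Considine, M. Mitzenmacher, and S. Rost, "Informed content delivery across adaptive overlay networks," in *Proc. ACM SIGCOMM*, 2002.

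[15] D. Kostić, A. Rodriguez, J. Albrecht, and A. Vahdat, "Bullet: High bandwidth data dissemination using an overlay mesh," in *Proc. ACM SOSP*, 2003.

[16] M. Jafarisiavoshani, C. Fragouli, S. Diggavi, and C. Gkantsidis, "Bottleneck discovery and overlay management in network coded peer-to-peer systems," in *Proc. ACM SIGCOMM Workshop on Internet Network Management*, 2007.

[17] C.-C. Wang, "Pruning network coding traffic by network coding: A new class of max-flow algorithms," *IEEE Trans. Inf. Theory*, 2010.

[18] B. Haeupler, "Analyzing network coding gossip made easy," in *Proc. ACM STOC*, 2011.

[19] A. Schofield, "General representations of quivers," *Proc. London Math. Soc.*, 1992.

[20] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.
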